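\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bs}{\mathbf{s}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{\bf On the Limits of Minimum Attention Control for Generic Linear Systems: A Spectral Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This report studies the largest time between control executions that can be guaranteed when a linear plant, driven through a zero-order hold, has to converge with rate $\alpha$ and gain $c$. For generic plants that do not meet the rate in open loop, we give an explicit exponent $\gamma$, computed from $\alpha$, the eigenvalues and the number of inputs, such that no controller can guarantee more than $\gamma^{-1}\ln c+O(1)$. This limit is attained up to an additive constant if the modes that miss the rate are all unstable, if they are all real, or if there is one input. For the other generic plants, it is attained asymptotically within a factor of two. The control law is a static feedback evaluated by finitely many linear programs, whose number we do not bound. For every linear plant, such laws reproduce any achievable specification with an arbitrarily small loss in rate and gain. By comparison, the interexecution time certified by the construction of Donkers, Tabuada and Heemels stays bounded as $c\to\infty$ for generic unstable plants.
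\end{abstract}

\section{Introduction}

When a controller shares a processor or a network with other tasks, each of its executions has a price. Self-triggered implementations, such as \cite{MAT}, lower this price by postponing the executions of a given feedback. Minimum attention control (MAC), introduced in \cite{Bro} and recast in terms of interexecution times in \cite{AT}, goes further. It chooses inputs and execution instants together, so that executions are as far apart as a performance requirement permits.

For linear plants, Donkers, Tabuada and Heemels \cite{DTH,DTH2} express this requirement as $\|x(t)\|\le ce^{-\alpha t}\|x(0)\|$. From an auxiliary linear feedback, they construct an extended control Lyapunov function (eCLF) and a MAC law based on linear programs (LPs). Their main result on MAC, \cite[Theorem~4.3]{DTH}, gives sufficient conditions for this law to meet the requirement with a guaranteed interexecution time $\hbar_1$. It does not compare $\hbar_1$ with what other controllers can achieve. In fact, for a generic unstable plant, $\hbar_1$ is bounded over all the designs that the theorem covers, however large $c$ is (Remark~\ref{rem:old}).

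Later work designs inputs and instants jointly for quadratic costs \cite{Gom,Hen}, or nearly maximises the average interexecution time for a given feedback gain and given deadlines \cite{GMM}. On the side of limitations, it is shown in \cite{AH} that, under certain assumptions, event-triggered transmission cannot improve on periodic transmission in both $\ell_2$ gain and average rate. The literature on peaking, see, e.g., \cite{Pol}, relates unavoidable overshoot to the closed-loop poles. To our knowledge, these results and their successors do not determine the largest interexecution time that is compatible with a given rate and gain.

We address this question by improving \cite[Theorem~4.3]{DTH} in two steps. First, for every linear plant, we give an LP-based MAC law that guarantees any interexecution time that some controller can guarantee, with an arbitrarily small loss in $\alpha$ and $c$ (Theorem~\ref{th:lp}). Second, and this is the main result, we evaluate the optimal time $h^\star(\alpha,c)$ for generic plants that do not meet the rate in open loop (Theorem~\ref{th:main}). If the modes that miss the rate are all unstable or all real, or if there is one input, then
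\[
h^\star(\alpha,c)=\frac{\ln c}{\gamma}+O(1)\qquad(c\to\infty),
\]
with the explicit exponent $\gamma$ in \eqref{eq:gamma}, and the MAC law attains this value at the exact rate $\alpha$. The first case covers every generic unstable plant, with any number of inputs, as long as $\alpha$ is below the decay rates of its stable modes. Outside the three cases, we determine the leading term within a factor of two.

Several of our tools are known. The MAC law combines the intermediate-time inequalities of \cite{DTH} with the tail argument of model predictive control, and with a minimum of finitely many convex functions, as used for switched systems in \cite{FJ}. The converse uses the maximal term and central index of a series, as in Wiman--Valiron theory \cite{Hay}. The matching construction first balances orders of magnitude and then perturbs to an exact solution, in the spirit of Newton polygons and tropical geometry \cite{MS}.

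Section~\ref{sec:problem} states the problem and Section~\ref{sec:clf} presents the MAC law. Section~\ref{sec:limit} contains the main result. An algorithm, examples and conclusions follow in Sections~\ref{sec:alg}--\ref{sec:concl}. The lemmas and theorems are proved in Appendix~\ref{app}.

\subsection{Nomenclature}

We write $\|\cdot\|$ for the $\infty$-norm and its induced norm, and $\|f\|_\alpha:=\sup_{t\ge0}e^{\alpha t}\|f(t)\|$ for a signal $f$. The letter $C$ denotes positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, depend only on the plant and on $\alpha$. We set $\ln0:=-\infty$.

\section{Problem Formulation}\label{sec:problem}

Consider the plant with zero-order hold
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad u(t)=u_k\quad\text{for }t\in[t_k,t_{k+1}),\quad k=0,1,\ldots,
\end{equation}
where $x\in\R^n$, $u\in\R^m$ and $t_0=0$. An input is \emph{$h$-admissible} if $t_{k+1}-t_k\ge h$ for all $k$. A closed loop is \emph{globally exponentially stable} (GES) with rate $\alpha>0$ and gain $c$ if all its solutions satisfy $\|x\|_\alpha\le c\|x(0)\|$.

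\begin{definition}
The optimal gain and the optimal guaranteed interexecution time are
\[
c^\star(\alpha,h):=\sup_{\|x(0)\|=1}\ \inf_{u\ h\text{-admissible}}\|x\|_\alpha,
\qquad
h^\star(\alpha,c):=\sup\{h>0\mid c^\star(\alpha,h)\le c\}.
\]
\end{definition}

The infimum runs over input values and execution instants, and both may depend arbitrarily on $x(0)$. Hence, no controller that achieves GES with rate $\alpha$ and gain $c$ can guarantee an interexecution time above $h^\star(\alpha,c)$. This includes nonlinear, dynamic and event-triggered controllers. Our aim is to evaluate $h^\star$ and to approach it by a static law, which selects $u_k$ and $t_{k+1}-t_k$ from $x(t_k)$ alone.

\section{Solving the MAC Problem using Control Lyapunov Functions}\label{sec:clf}

In this section, we show that static LP-based laws lose essentially nothing against arbitrary inputs. No assumption is made on $(A,B)$.

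\subsection{Extended Control Lyapunov Functions from Schedules}

A \emph{schedule} is a nonempty finite sequence $\bs=(h_0,\ldots,h_{\nu-1})$ of interexecution times. It defines the instants $t_k=h_0+\dots+h_{k-1}$. Fix $\beta>0$, $c_0\ge1$ and an integer $L\ge1$. Let $V_\bs(x)$ be the least $\mu$ for which there are $u_0,\ldots,u_{\nu-1}$ such that the solution starting at $x$ satisfies
\begin{equation}\label{eq:lp}
e^{\alpha t_k}\|u_k\|\le\beta\mu,\qquad
e^{\alpha t}\|x(t)\|\le\mu\ \text{ at }t=t_k+\tfrac lLh_k,\qquad
c_0e^{\alpha t_\nu}\|x(t_\nu)\|\le\mu,
\end{equation}
for $0\le k<\nu$ and $0\le l<L$. This is a feasible LP that is bounded below. For a finite set $\cS$ of schedules, our eCLF is $V:=\min_{\bs\in\cS}V_\bs$.

\subsection{The MAC Law}

Let $\cH$ be the set of all entries of the schedules in $\cS$, and let $\varphi(t,x,u):=e^{At}x+\int_0^te^{As}\mathrm ds\,Bu$. For $\hbar\in\cH$, let $F_\hbar(x)$ be the set of $u\in\R^m$ satisfying
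\begin{equation}\label{eq:F}
\begin{gathered}
\|u\|\le\beta V(x),\qquad e^{\alpha\hbar}V(\varphi(\hbar,x,u))\le V(x),\\
e^{\alpha t}\|\varphi(t,x,u)\|\le V(x)\quad\text{at }t=\tfrac lL\hbar,\quad0\le l<L.
\end{gathered}
\end{equation}
The MAC law takes the longest feasible interval:
\begin{equation}\label{eq:mac}
t_{k+1}-t_k=\max\{\hbar\in\cH\mid F_\hbar(x(t_k))\ne\emptyset\},\qquad
u_k\in F_{t_{k+1}-t_k}(x(t_k)).
\end{equation}

\begin{definition}
The triple $(\alpha,c,h)$ is \emph{strictly feasible} if, for every $x(0)$ of norm one, there are an $h$-admissible input and $\nu\ge1$ such that $e^{\alpha t}\|x(t)\|<c$ on $[0,t_\nu]$ and $e^{\alpha t_\nu}\|x(t_\nu)\|<1$.
\end{definition}

\begin{theorem}\label{th:lp}
Let $(\alpha,c,h)$ be strictly feasible, which holds whenever $c>c^\star(\alpha',h)$ for some $\alpha'>\alpha$. Then there are $\cS$, $\beta$, $c_0$ and $L$ such that the MAC law \eqref{eq:mac} is well defined, has all interexecution times at least $h$, and makes \eqref{eq:plant} GES with rate $\alpha$ and gain $c$.
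\end{theorem}

\begin{proof}See Appendix~\ref{app}.\end{proof}

\section{Obtaining the Optimal Interexecution Time}\label{sec:limit}

It remains to find out which triples can be achieved. We first define the exponent $\gamma$ and then show that it governs the growth of $c^\star$.

\subsection{The Attention Exponent}

Call an eigenvalue of $A$ \emph{critical} if its real part is at least $-\alpha$. If there is none, the input $u=0$ already achieves the rate. Otherwise, list the critical eigenvalues with nonnegative imaginary part as $\lambda_1,\ldots,\lambda_p$, by decreasing real part $\rho_j:=\operatorname{Re}\lambda_j$. We refer to $j$ as a \emph{mode}, so that a conjugate pair is one mode.

Put $d_j:=1$ and $\K_j:=\R$ if $\lambda_j$ is real, and $d_j:=2$ and $\K_j:=\mathbb C$ otherwise. Choose $w_j\in\K_j^n\setminus\{0\}$ with $w_j^\top A=\lambda_jw_j^\top$, and let $g_j:=w_j^\top B$. For a set $I$ of modes, put $d(I):=\sum_{j\in I}d_j$ and define the real linear map
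\[
G_I:\R^m\to\prod_{j\in I}\K_j,\qquad G_Iv:=(g_jv)_{j\in I}.
\]

\begin{assumption}\label{ass}
We have $\operatorname{rank}B=m$ and $p\ge1$. The critical eigenvalues are simple, $\rho_1>\dots>\rho_p>-\alpha$, and no $\rho_j$ is zero. Moreover,
\begin{equation}\label{eq:rank}
\operatorname{rank}G_I=\min\{m,d(I)\}\qquad\text{for all }I\subseteq\{1,\ldots,p\}.
\end{equation}
\end{assumption}

This is what we mean by a generic plant. For fixed $\alpha$ and $m\le n$, it holds for almost every plant that has a critical eigenvalue, and it persists under small perturbations. Indeed, the spectral conditions exclude a null set of matrices $A$, and for each remaining $A$ the rank conditions exclude a proper algebraic set of matrices $B$.

\begin{definition}\label{def:gamma}
The \emph{cuts} of the weights $d_1,\ldots,d_p$ are $J_0:=0$ and
\[
J_{k+1}:=\min\Big\{i\le p\ \Big|\ \sum_{J_k<j\le i}d_j\ge m\Big\},
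\]
where the minimum of the empty set is $p+1$. For a mode $a$, let $J^a_k$ be the cuts obtained after replacing $d_a$ by $0$. There is one exception: if $a=1$, $d_1=2$ and $\rho_1>0$, then $d_1$ is replaced by $1$. Let $n_a$ be the number of $k\ge1$ with $J_k^a\le p$. The \emph{attention exponent} is
\begin{equation}\label{eq:gamma}
\gamma:=\max_{1\le a\le p}\gamma_a,\qquad
\gamma_a:=\alpha+\min\{\rho_a,0\}+\sum_{k=1}^{n_a}\big(\alpha+\min\{\rho_a,\rho_{J^a_k}\}\big).
\end{equation}
\end{definition}

Note that $\gamma>0$. Informally, $a$ is the mode excited by the initial state. One input value can handle $m$ real modal coordinates, and a cut marks the mode at which the next value has to take over. A conjugate pair is never cut twice, because an execution instant can be used to adjust its phase.

\subsection{Bounds for a Moment Problem}

For $\xi\in\prod_j\K_j$, consider the moment equations
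\begin{equation}\label{eq:mom}
\sum_{k\ge0}\big(e^{-\lambda_jt_k}-e^{-\lambda_jt_{k+1}}\big)g_ju_k=\xi_j,\qquad j=1,\ldots,p.
\end{equation}
Assumption~\ref{ass} is in force in the next three lemmas. The first reduces the control problem to \eqref{eq:mom}.

\begin{lemma}\label{lem:red}
Let $\xi_j=-\lambda_jw_j^\top x(0)$ and let $u$ be $h$-admissible.
\begin{enumerate}
\item[(i)] If $h\ge1$ and $\|x\|_\alpha<\infty$, then $\|u\|_\alpha\le C\|x\|_\alpha$ and \eqref{eq:mom} holds.
\item[(ii)] If \eqref{eq:mom} holds with finitely many nonzero $u_k$, then $\|x\|_\alpha\le C(\|x(0)\|+\|u\|_\alpha)$ and $e^{\alpha t}x(t)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}See Appendix~\ref{app}.\end{proof}

The second is a lower bound that holds for every choice of execution instants.

\begin{lemma}\label{lem:low}
For each mode $a$ there is a $\xi$ such that, for all sufficiently large $h$, every $h$-admissible solution of \eqref{eq:mom} satisfies $\|u\|_\alpha\ge C^{-1}e^{\gamma_ah}$.
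\end{lemma}

\begin{proof}See Appendix~\ref{app}.\end{proof}

For the third, let $\vartheta:=1$ if at least one of the following holds, and $\vartheta:=2$ otherwise:
\begin{enumerate}
\item[(a)] all critical eigenvalues have positive real part;
\item[(b)] $m=1$;
\item[(c)] all critical eigenvalues are real.
\end{enumerate}

\begin{lemma}\label{lem:up}
For all $h>0$ and $\|\xi\|\le1$, there is an $h$-admissible solution of \eqref{eq:mom} with finitely many nonzero $u_k$ and $\|u\|_\alpha\le Ce^{\vartheta\gamma h}$.
\end{lemma}

\begin{proof}See Appendix~\ref{app}.\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, there is a $C\ge1$, depending only on $(A,B,\alpha)$, such that
\begin{equation}\label{eq:main}
C^{-1}e^{\gamma h}\le c^\star(\alpha,h)\le Ce^{\vartheta\gamma h}\qquad\text{for all }h>0.
\end{equation}
Moreover, the following statements hold for every $c>C$.
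\begin{enumerate}
\item[(i)] No controller achieving GES with rate $\alpha$ and gain $c$ guarantees an interexecution time above $\ln(Cc)/\gamma$.
\item[(ii)] For each $0<h<\ln(c/C)/(\vartheta\gamma)$, some well-defined MAC law \eqref{eq:mac} achieves GES with rate $\alpha$ and gain $c$, with all interexecution times at least $h$.
\end{enumerate}
In each of the cases (a), (b) and (c), therefore, $h^\star(\alpha,c)=\gamma^{-1}\ln c+O(1)$ as $c\to\infty$.
\end{theorem}

\begin{proof}See Appendix~\ref{app}.\end{proof}

\begin{remark}\label{rem:old}
The guarantee of \cite[Theorem~4.3]{DTH} cannot grow in this way. Its hypotheses provide a gain $K$ such that the eigenvalues of $A+BK$ have real parts below $-\alpha$, and such that
\[
\Phi(s):=I+\int_0^se^{A\tau}\mathrm d\tau\,(A+BK)
\]
is a contraction in some norm for every $s\in(0,\hbar_1]$. Thus $|\det(\Phi(s)-I)|\le2^n$ and $|\det(A+BK)|\ge\alpha^n$, which gives
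\begin{equation}\label{eq:old}
\prod_{\lambda}\Big|\int_0^se^{\lambda\tau}\mathrm d\tau\Big|\le(2/\alpha)^n\qquad\text{for }0<s\le\hbar_1,
\end{equation}
where $\lambda$ runs over all $n$ eigenvalues of $A$. Under Assumption~\ref{ass} with $\rho_1>0$, the left side tends to infinity with $s$. Hence $\hbar_1$ is bounded independently of $c$, of $K$ and of the Lyapunov function.
\end{remark}

\section{Evaluating the MAC Law by Linear Programs}\label{sec:alg}

The condition on $V(\varphi(\hbar,x,u))$ in \eqref{eq:F} holds if and only if, for some $\bs\in\cS$, the constraints \eqref{eq:lp} are feasible from the initial state $\varphi(\hbar,x,u)$ with $\mu=e^{-\alpha\hbar}V(x)$. These constraints are jointly linear in $u$ and the later input values. This yields the following implementation of \eqref{eq:mac}.

\begin{algorithm}
With $\cS$, $\beta$, $c_0$ and $L$ as in Theorem~\ref{th:lp}, do the following at time $t_k$.
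\begin{enumerate}
\item Compute $V(x(t_k))$ by solving one LP for each $\bs\in\cS$.
\item Go through $\hbar\in\cH$ in decreasing order, and test \eqref{eq:F} by one LP for each $\bs\in\cS$.
\item At the first feasible test, apply the resulting $u$ and set $t_{k+1}=t_k+\hbar$.
\end{enumerate}
\end{algorithm}

\begin{remark}
Each execution takes at most $|\cS|(1+|\cH|)$ LPs. The set $\cS$ comes from a compactness argument and we do not bound its size. The law may therefore need much more computation per execution than that of \cite{DTH}.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

\subsection{The Batch Reactor}

The reactor of \cite[Section~6]{DTH} has $m=2$ and, after rounding, the eigenvalues $1.991$, $0.064$, $-5.057$ and $-8.666$. For the rate $\alpha=1.96$ used there, the first two are critical. Suitably scaled eigenvectors give $g_1\approx(2.03,-2.30)$ and $g_2\approx(9.53,-1.35)$, so Assumption~\ref{ass} holds. Since $n_1=n_2=0$, we have $\gamma=\alpha$ and
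\[
h^\star(1.96,c)=\frac{\ln c}{1.96}+O(1).
\]
The design in \cite{DTH} guarantees $\hbar_1=0.0015$. At $s=2$, the two sides of \eqref{eq:old} are about $1.29$ and $1.08$, so no design covered by \cite[Theorem~4.3]{DTH} reaches $\hbar_1=2$ for any gain. The comparison concerns large $c$, as we have not evaluated the additive constant.

\subsection{Plants with Oscillatory Modes}

Let $\alpha=1$, and consider a generic plant with $m=2$ and eigenvalues $5$, $4$, $3\pm\mathrm i$ and $2$. The weights are $(1,1,2,1)$, which gives $\gamma_1=\gamma_2=\gamma_3=5$ and $\gamma_4=7$. The limit $\frac17\ln c+O(1)$ is thus forced by an initial state in the \emph{least} unstable mode.

Next, keep $\alpha=1$ and consider a controllable plant with $m=1$ and eigenvalues $3$ and $2\pm\mathrm i$. Here $\gamma=4$. Periodic sampling does strictly worse, whatever the feedback. To see this, let $t_k=kh$ with $h$ large, $z_j:=e^{-\lambda_jh}$ and $f(z):=\sum_ku_kz^k$. Then \eqref{eq:mom} reads $(1-z_j)g_jf(z_j)=\xi_j$. If $z_2$ is real, this is unsolvable for some $\xi_2$. Otherwise take $\xi=(1,0)$, so that $f(z_2)=f(\bar z_2)=0$. On $|z|=e^h/2$ we have $|f(z)|\le2e^{-h}\|u\|_\alpha$. The maximum principle for $f(z)/((z-z_2)(z-\bar z_2))$ now gives
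\[
C^{-1}\le|f(z_1)|\le Ce^{-7h}\|u\|_\alpha .
\]
By Lemma~\ref{lem:red}, the period is at most $\frac17\ln c+O(1)$, whereas the MAC law guarantees $\frac14\ln c-O(1)$.

\section{Conclusion}\label{sec:concl}

For generic plants with a critical mode, we obtained an explicit limit on the interexecution time that any controller can guarantee at a given rate and gain. A static LP-based law attains this limit up to an additive constant when the critical modes are all unstable or all real, or when there is one input. For multi-input plants that have both a nonreal and a stable critical eigenvalue, our bounds differ by a factor of two, and we do not claim that $\gamma$ is the exact exponent. That case, nongeneric plants and the size of the set of schedules remain open.

\appendix
\section{Proofs of Theorems and Lemmas}\label{app}

\paragraph{Proof of Theorem~\ref{th:lp}:}
If $c>c^\star(\alpha',h)$ with $\alpha'>\alpha$, every unit initial state has an $h$-admissible input with $e^{\alpha t}\|x(t)\|<ce^{-(\alpha'-\alpha)t}$. This implies strict feasibility.

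Now assume strict feasibility. By continuity, the schedule and input values that work for one unit initial state also work in a neighbourhood of it, with a common bound below $c$. Finitely many such neighbourhoods cover the unit sphere. Let $c_0<c$ be the largest of their bounds, let $\cS$ consist of their schedules and all nonempty tails of these, and choose $\beta$ such that their input values satisfy $e^{\alpha t_k}\|u_k\|\le\beta c_0$. By homogeneity, for every $L$,
\begin{equation}\label{eq:sandwich}
\|x\|\le V(x)\le c_0\|x\|.
\end{equation}

Given $x$, take a schedule and input values attaining $V(x)$, and let $x^+:=\varphi(h_0,x,u_0)$. If $\nu>1$, the tail is feasible for $x^+$ with $\mu=e^{-\alpha h_0}V(x)$. If $\nu=1$, then $V(x^+)\le c_0\|x^+\|\le e^{-\alpha h_0}V(x)$ by the terminal constraint. In both cases $u_0\in F_{h_0}(x)$, so the law is well defined. Also, $\cH\subset[h,\infty)$.

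Along the closed loop, $e^{\alpha t_k}V(x(t_k))\le c_0\|x(0)\|$ by \eqref{eq:F} and \eqref{eq:sandwich}. Let $H:=\max\cH$ and $\Delta:=H/L$. Variation of constants from the last grid point, as in \cite[Lemma~3.4]{DTH}, gives
\[
e^{\alpha(t-t_k)}\|x(t)\|\le e^{(\|A\|+\alpha)\Delta}\big(1+\beta\Delta\|B\|e^{\alpha H}\big)V(x(t_k)),\qquad t\in[t_k,t_{k+1}].
\]
For large $L$, the factor in front of $V$ is at most $c/c_0$.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:red}:}
We have
\[
e^{-\lambda_jt}w_j^\top x(t)=w_j^\top x(0)+\int_0^te^{-\lambda_js}g_ju(s)\,\mathrm ds .
\]
For $\|u\|_\alpha<\infty$, equation \eqref{eq:mom} says exactly that the right side tends to zero.

For (i), integrate \eqref{eq:plant} over $[t_{k+1}-1,t_{k+1}]$ to get $\|Bu_k\|\le Ce^{-\alpha t_{k+1}}\|x\|_\alpha$, and use that $B$ is injective. The left side above tends to zero because $\rho_j>-\alpha$.

For (ii), we have $w_j^\top x(t)=-\int_t^\infty e^{\lambda_j(t-s)}g_ju(s)\,\mathrm ds$. This is bounded in modulus by $Ce^{-\alpha t}\|u\|_\alpha$ and vanishes eventually. On the complementary invariant subspace, $A+\alpha I$ is Hurwitz, so variation of constants gives both claims for that component.\hfill$\square$

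\paragraph{Proof of Lemma~\ref{lem:low}:}
Take $|\xi_a|=1$ and $\xi_j=0$ for $j\ne a$. The phase of $\xi_a$ matters only in one case, specified in Step~2. We may assume $\|u\|_\alpha<\infty$.

\emph{Step 1: the maximal term.} For the indices $k$ with $u_k\ne0$ and for $\rho\ge-\alpha$, let
\[
\psi_k(\rho):=\ln\|u_k\|+\max\{-\rho t_k,-\rho t_{k+1}\},\qquad\phi:=\sup_k\psi_k .
\]
Then $\phi(-\alpha)=\ln\|u\|_\alpha$. The slopes of $\psi_k$ are at most $-kh$, and those of $\psi_l-\psi_k$ are at most $-(l-k)h$ for $l>k$. Hence $\phi$ is nonincreasing, and on $(-\alpha,\infty)$ it is locally a maximum of finitely many $\psi_k$. The least maximising index $\kappa(\rho)$ is nonincreasing in $\rho$, and outside a discrete set
\begin{equation}\label{eq:slope}
-\phi'(\rho)\ge h\big(\kappa(\rho)+\mathbf 1_{\{\rho<0\}}\big).
\end{equation}

Let $\varepsilon:=D/h$, where $D\ge1$ is a large constant that is fixed before $h$ is taken large. Write $q_{jk}:=e^{-\lambda_jt_k}-e^{-\lambda_jt_{k+1}}$. Since $\rho_j\neq0$, the number $|q_{jk}|\,\|u_k\|$ is within a factor of two of $e^{\psi_k(\rho_j)}$ for large $h$. Equation $a$ of \eqref{eq:mom} gives $1\le C\sum_ke^{\phi(\rho_a-\varepsilon)-Dk}$, so
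\begin{equation}\label{eq:anchor}
\phi(\rho_a-\varepsilon)\ge-C.
\end{equation}
If $\kappa$ equals $k$ throughout $[\rho_j-\varepsilon,\rho_j+\varepsilon]$, the slope bounds give $\psi_l(\rho_j)\le\psi_k(\rho_j)-D|l-k|$ for all $l$. Equation $j$ then yields
\begin{equation}\label{eq:dom}
|g_ju_k-\xi_j/q_{jk}|\le Ce^{-D}\|u_k\|,
\end{equation}
with $C$ independent of $D$.

\emph{Step 2: every cut increases the index.} We claim that
\begin{equation}\label{eq:index}
\kappa(\rho_{J^a_k}-\varepsilon)\ge k,\qquad1\le k\le n_a.
\end{equation}
Suppose that $k$ is the first index for which this fails, and let $I:=\{j\mid J^a_{k-1}<j\le J^a_k\}$. By monotonicity, $\kappa=k-1$ on $[\rho_j-\varepsilon,\rho_j+\varepsilon]$ for each $j\in I$, once $h$ is large. So \eqref{eq:dom} holds for the nonzero vector $u_{k-1}$ and all $j\in I$. If $d(I\setminus\{a\})\ge m$, then $G_{I\setminus\{a\}}$ is injective, and this is impossible for large $D$.

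Otherwise we are in the exceptional case of Definition~\ref{def:gamma}, with $a=k=1$, $d_1=2$, $\rho_1>0$ and $d(I\setminus\{1\})=m-1$. The kernel of $G_{I\setminus\{1\}}$ is then a real line. We can therefore fix the phase of $\xi_1$, independently of $h$, so that $\xi_I=(\xi_1,0,\ldots,0)$ lies outside the range of the injective map $G_I$. It follows that $\|G_Iv-\xi_I\|\ge C^{-1}(1+\|v\|)$ for all $v$. Since $|q_{10}-1|\le e^{-\rho_1h}$, this contradicts \eqref{eq:dom} for large $D$ and $h$. So \eqref{eq:index} holds.

\emph{Step 3: integration.} Integrating \eqref{eq:slope} over $(-\alpha,\rho_a-\varepsilon)$, and using \eqref{eq:anchor} and \eqref{eq:index}, we obtain
\[
\ln\|u\|_\alpha\ge-C+h\big(\gamma_a-(n_a+1)\varepsilon\big)=\gamma_ah-O(1).\tag*{$\square$}
\]

\medskip
The proof of Lemma~\ref{lem:up} rests on the following construction. The parameter $\chi$ allows it to serve both case (a) and case (b).

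\begin{lemma}\label{lem:core}
Let $\lambda_j$ and $g_j$ be any data satisfying \eqref{eq:rank} and $\rho_1>\dots>\rho_p>0$. Let $\alpha\ge0$ and $\chi\in\{0,1\}$, define $\gamma$ by \eqref{eq:gamma}, and put $N:=\max_an_a$. There is a $C$ such that, for all $h>0$ and $\|\xi\|\le1$, the equations
\begin{equation}\label{eq:chi}
\sum_{k=0}^N\big(e^{-\lambda_jt_k}-\chi e^{-\lambda_jt_{k+1}}\big)g_ju_k=\xi_j,\qquad j=1,\ldots,p,
\end{equation}
have an $h$-admissible solution with $u_k=0$ for $k>N$ and $\|u\|_\alpha\le Ce^{\gamma h}$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:core}:}
If the lemma fails, then for each integer $S\ge1$ there are $h$ and $\xi$, depending on $S$, that admit no such solution with $\|u\|_\alpha\le e^{\gamma h+S^2}$. We obtain a contradiction by constructing, for infinitely many $S$, a solution with $\|u\|_\alpha\le e^{\gamma h+O(S)}$. We start from the nominal instants
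\[
t_0=0,\qquad t_k=k(h+S)+\delta\quad(1\le k\le N),\qquad t_k=k(h+S)+S\quad(k>N),
\]
where $\delta\in[0,S]$ is chosen later. All gaps lie in $[h+S,h+2S]$, and $T:=t_{N+1}$ does not depend on $\delta$.

\emph{Step 1: the leading modes.} Let $\cJ:=\{1,\ldots,\min\{J_1,p\}\}$, so that $d(\cJ)\le m+1$. Suppose that $d(\cJ)\le m$. Then $G_\cJ$ is onto, so there is a $u^*=O(1)$ with $(1-\chi e^{-\lambda_jT})g_ju^*=\xi_j$ for $j\in\cJ$. Add $u^*$ to $u_0$ if $\chi=0$, and to each of $u_0,\ldots,u_N$ if $\chi=1$. This adds $(1-\chi e^{-\lambda_jT})g_ju^*$ to the left side of every equation $j$, whatever $t_1,\ldots,t_N$ are. It adds at most $e^{\gamma h+O(S)}$ to $\|u\|_\alpha$, because $\gamma\ge(N+1)\alpha$.

In this case we may therefore replace $\xi$ by a bounded vector that vanishes on $\cJ$ and does not depend on $\delta$. If that vector is zero, we are done. Two cases remain:
\begin{enumerate}
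\item[(I)] $d(\cJ)=m+1$;
\item[(II)] $d(\cJ)=m$, $\xi\ne0$, and $\xi_j=0$ for $j\le J_1$.
\end{enumerate}

\emph{Step 2: what has to be constructed.} We look for $\nu\le N$, levels $\ell_0,\ldots,\ell_\nu\in\R$ and a partition $I_0,\ldots,I_\nu$ of the modes, where $I_0$ may be empty. The value $u_k$ will have size $e^{\ell_k}$ and will be used to solve the equations in $I_k$. The logarithmic sizes of the terms of equation $j$ are
\[
E_{jk}:=\ell_k-\rho_jt_k,\qquad E_{j*}:=y_j:=\ln|\xi_j|.
\]
We require the following, for some fixed $\eta>0$ and all large $S$.
\begin{enumerate}
\item[(P1)] $\ell_k+\alpha t_{k+1}\le\gamma h+O(S)$ for $0\le k\le\nu$.
\item[(P2)] Each $k\ge1$ has a \emph{pivot} $b_k\in I_k$ with $d(I_k\setminus\{b_k\})\le m-1$, and a \emph{parent} $\pi(k)\in\{0,\ldots,\nu,*\}$. In case (I), the index $0$ has no pivot or parent, and $d(I_0)=m-1$. In case (II), it has a pivot $b_0\in I_0$ and a parent, it is not itself a parent, and $d(I_0)=m$. The parent relation has no cycles.
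\item[(P3)] For $j\in I_k$ and $l\in\{0,\ldots,\nu,*\}\setminus\{k\}$, we have $E_{jl}=E_{jk}$ if $(j,l)=(b_k,\pi(k))$, and $E_{jl}\le E_{jk}-\eta S$ otherwise.
\end{enumerate}
We take $\eta<1$ smaller than all differences between distinct $\rho_j$. With $r_k:=(\ell_k-\ell_{k-1})/(t_k-t_{k-1})$, we have
\begin{equation}\label{eq:incr}
E_{jk}-E_{j,k-1}=(r_k-\rho_j)(t_k-t_{k-1}).
\end{equation}

\emph{Step 3: case (I).} For $a=1$, Definition~\ref{def:gamma} lowers the first weight by exactly one, so $J^1_k=J_k$ for all $k$. Take $\delta=0$, $\nu=n_1$, $\ell_0=S$ and $r_k=\rho_{J_k}$. Let $I_k$ consist of the modes $j$ with $J_k\le j<J_{k+1}$, and let $b_k=J_k$ and $\pi(k)=k-1$ for $k\ge1$. Then (P1) holds with $\gamma_1\le\gamma$, and (P2) follows from the definition of the cuts. Property (P3) follows from \eqref{eq:incr} and from $E_{jk}\ge E_{j0}=S\ge y_j+S$ for $j\in I_k$.

\emph{Step 4: choice of the levels in case (II).} Let $\Sigma:=\{a\mid\xi_a\ne0\}$ and $\rho_{p+1}:=-\infty$. For $a\in\Sigma$, define $k(a)\ge1$ by $J_{k(a)}<a\le J_{k(a)+1}$. Then
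\begin{equation}\label{eq:cuts}
J^a_k=J_k\ \ (k\le k(a)),\qquad J^a_{k(a)+1}>a,\qquad J_k\le J^a_k\le J_{k+1}\ \ (k\ge0).
\end{equation}
The first two facts follow directly from the definition of the cuts. The third follows by induction: lowering a weight can only delay cuts, while for $k>k(a)$ the modes $J_k<j\le J_{k+1}$ keep their weights.

Give each $a\in\Sigma$ a profile, defined by
\[
\ell^a_{k(a)}:=y_a+\rho_at_{k(a)},\qquad
\ell^a_k-\ell^a_{k-1}:=\rho_{J^a_k}(t_k-t_{k-1})\quad(1\le k\le n_a),
\]
and $\ell^a_k:=-\infty$ for $k>n_a$. For $1\le k\le n_a$, the number $E^a_{jk}:=\ell^a_k-\rho_jt_k$ is affine in $\delta$ with slope $\rho_a-\rho_j$. For a sufficiently small fixed $\eta$, we can thus choose $\delta\in[0,S]$ such that
\begin{equation}\label{eq:gap}
|E^a_{jk}-E^b_{jl}|\ge\eta S
\end{equation}
for all $a\ne b$ in $\Sigma$, all $j$, $1\le k\le n_a$ and $1\le l\le n_b$. Indeed, each of these boundedly many conditions excludes an interval of length $2\eta S/|\rho_a-\rho_b|$. In particular, finite values $\ell^a_k$ and $\ell^b_k$ never coincide. This includes $k=0$, because $\ell^a_0-\ell^b_0=\ell^a_1-\ell^b_1$.

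Now define $\ell_0,\ell_1,\ldots$ recursively. Call $b\in\Sigma$ \emph{open at $k$} if $y_b>E_{bl}$ for all $0\le l<k$. The candidates at $k$ are the modes open at $k$ and, if $k\ge1$, the owner of $k-1$. Let $\ell_k$ be the largest $\ell_k^b$ over the candidates, and call the maximiser the \emph{owner} of $k$. Let $\nu+1$ be the first index at which this maximum is $-\infty$. The owner $a$ of $\nu$ then has $n_a=\nu$, so $\nu\le N$.

If $b$ is open at $k$, then $k\le k(b)$. Otherwise $b$ was a candidate at $k(b)$, which gives $E_{b,k(b)}\ge y_b$. Since $k(b)\le n_b$, it follows that no mode is open at $\nu+1$, that is,
\begin{equation}\label{eq:covered}
y_j\le\max_{0\le l\le\nu}E_{jl}\qquad\text{for all }j.
\end{equation}

If $a$ owns both $k-1$ and $k$, then $r_k=\rho_{J^a_k}$. Suppose instead that the owner changes from $a$ to $b$ at $k$. Then $b$ is open at $k$, and hence at $k-1$. Therefore $\ell^b_{k-1}<\ell_{k-1}$, $\ell^a_k<\ell_k$ and $J^b_k=J_k$. Together with \eqref{eq:cuts}, this gives
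\begin{equation}\label{eq:change}
\rho_{J^a_k}<r_k<\rho_{J_k},\qquad\text{and thus}\qquad k(a)<k\le k(b).
\end{equation}
Consequently, each owner $a$ owns an interval of indices that contains $k(a)$. At a change we have $k\ge2$, so \eqref{eq:gap} shows that \eqref{eq:incr} has modulus at least $\eta S$ for every $j$.

Put $r_0:=+\infty$ and $r_{\nu+1}:=-\infty$. We claim that
\begin{equation}\label{eq:order}
r_0>r_1>\dots>r_{\nu+1},\qquad r_{k(a)+1}<\rho_a<r_{k(a)}\quad\text{for every owner }a.
\end{equation}
For $1\le k<\nu$, \eqref{eq:cuts} and \eqref{eq:change} give $r_k\ge\rho_{J_{k+1}}\ge r_{k+1}$. One of these inequalities is strict if the owner changes at $k$ or at $k+1$. If the owner $a$ changes at neither, then $r_k=\rho_{J^a_k}>\rho_{J^a_{k+1}}=r_{k+1}$. This proves the first part.

For the second part, let $k=k(a)$. Either $a$ owns $k-1$ and $r_k=\rho_{J_k}>\rho_a$, or $a$ is open at $k$. In the latter case $E_{ak}=y_a>E_{a,k-1}$, and again $r_k>\rho_a$. Similarly, either $r_{k+1}=\rho_{J^a_{k+1}}<\rho_a$, or the owner changes at $k+1$ and $r_{k+1}<\rho_{J_{k+1}}\le\rho_a$.

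\emph{Step 5: verification of (P1)--(P3) in case (II).} For an index $k$ with owner $a$, set
\[
(b_k,\pi(k)):=
\begin{cases}
(J_{k+1},\,k+1),&k<k(a),\\
(a,\,*),&k=k(a),\\
(J^a_k,\,k-1),&k>k(a),
\end{cases}
\qquad I_k:=\{b_k\}\cup\{j\mid r_{k+1}<\rho_j<r_k\}.
\]
At a change of owner, $r_k$ differs from all $\rho_j$. At any other $k\in\{1,\ldots,\nu\}$, it equals $\rho_j$ for a mode $j$ that is the pivot of exactly one of $k-1$ and $k$. By \eqref{eq:order}, the sets $I_k$ therefore partition the modes.

Parents point towards $k(a)$ within the interval owned by $a$, so there are no cycles. Since $k(a)\ge1$, the index $0$ is not a parent and $I_0=\cJ$. For $k\ge1$ with owner $a$, we have $r_k\le\rho_{J^a_k}$ and $r_{k+1}\ge\rho_{J^a_{k+1}}$, by \eqref{eq:change} at a change and with equality otherwise. Thus $I_k\setminus\{b_k\}$ lies strictly between $J^a_k$ and $J^a_{k+1}$. It does not contain $a=b_{k(a)}$, so its weight is at most $m-1$. This proves (P2).

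Each increment \eqref{eq:incr} has modulus at least $\eta S$, unless it joins an index to its parent at that index's pivot, in which case it is zero. With \eqref{eq:order}, this proves (P3) for $l\ne*$. For $l=*$, only $j\in\Sigma$ matters, and then $j\in I_k$ with $k\ge1$. If $j$ owns $k$, then $k=k(j)$ and $y_j=E_{jk}$, as required. Otherwise $y_j=E^j_{j,k(j)}\le E_{jk}$ by \eqref{eq:covered}, and \eqref{eq:gap} supplies the margin $\eta S$.

Finally, let $a$ own $\nu=n_a$. Either $r_\nu>\rho_a$ or $r_\nu=\rho_{J^a_\nu}$, so $r_\nu>0$ and the levels increase. By \eqref{eq:cuts},
\[
\ell_\nu+\alpha t_{\nu+1}
=y_a+\sum_{k=1}^{n_a}\min\{\rho_a,\rho_{J^a_k}\}(t_k-t_{k-1})+\alpha t_{\nu+1}
\le\gamma_ah+O(S).
\]
This proves (P1).

\emph{Step 6: passing to an exact solution.} In either case, pass to a subsequence of $S$ along which $\nu$, the partition, the pivots and the parents are fixed. Put $u_k=e^{\ell_k}z_k$ with $z_k\in\R^m$ for $k\le\nu$, and $u_k=0$ for $k>\nu$. Replace $t_k$ by $t_k+\tau_k$ for $1\le k\le\nu$, and set $\tau_0:=0$. Multiply each equation $j\in I_k$ of \eqref{eq:chi} by $e^{\lambda_j(t_k+\tau_k)-\ell_k}$.

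The gaps tend to infinity and $\rho_j>0$, so the terms containing $\chi$ vanish in the limit. By (P3), along a further subsequence, the scaled equations converge locally uniformly in $(z,\tau)$ to
\begin{equation}\label{eq:limit}
g_jz_k=0\quad(j\in I_k\text{ not a pivot}),\qquad
g_{b_k}z_k=\zeta_ke^{\lambda_{b_k}\tau_k}R_k .
\end{equation}
Here $\zeta_k\in\K_{b_k}$ is a constant of modulus one, $R_k:=1$ if $\pi(k)=*$, and $R_k:=e^{-\lambda_{b_k}\tau_l}g_{b_k}z_l$ if $\pi(k)=l\neq *$.

If $d(I)\le m-1$, then by \eqref{eq:rank} no $g_j$ with $j\notin I$ vanishes identically on $\ker G_I$. So there is a $v_I\in\ker G_I$ with $g_jv_I\ne0$ for all $j\notin I$. We solve \eqref{eq:limit} by treating each index after its parent.
\begin{itemize}
\item In case (I), start with $z_0=v_{I_0}$.
\item For $k\ge1$, the earlier choices give $R_k\ne0$, because $b_k$ does not belong to the set of the parent. Take $z_k$ to be a nonzero real multiple of $v_{I_k\setminus\{b_k\}}$. For a real pivot, the multiple alone solves the pivot equation. For a nonreal pivot, first choose $\tau_k$ to match the phases.
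\item In case (II), finish with $z_0$, using that $G_{I_0}$ is invertible.
\end{itemize}

In this order, the Jacobian of \eqref{eq:limit} at the solution is block triangular. The diagonal block for $k=0$ is $G_{I_0}$, which is onto. For $k\ge1$ and $b=b_k$, the diagonal block is
\[
(z',\tau')\mapsto\big(G_{I_k\setminus\{b\}}z',\ g_bz'-\tau'\lambda_bg_bz_k\big).
\]
Its first component is onto. The choice $z'=sz_k$ with $s\in\R$ gives $(0,(s-\tau'\lambda_b)g_bz_k)$, and these vectors fill $\{0\}\times\K_b$. Hence the Jacobian is onto.

On a suitable affine subspace through the solution, the limit map is therefore a local diffeomorphism, and it has Brouwer degree $\pm1$ on a small ball. By uniform convergence, the scaled equations have a solution in this ball for all large $S$ in the subsequence. As $\tau$ is bounded, the gaps are at least $h+S-O(1)\ge h$, and $T$ is unchanged. As $z$ is bounded, (P1) gives $\|u\|_\alpha\le e^{\gamma h+O(S)}$. This is the desired contradiction.\hfill$\square$

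\paragraph{Proof of Lemma~\ref{lem:up}:}
Case (a) is Lemma~\ref{lem:core} with $\chi=1$.

\emph{Case (b).} Consider the modes $\lambda_j+\alpha$, with the same $g_j$ and $\xi_j$, together with one extra real mode $\alpha$ that has $g=1$ and right side $0$. Their real parts are distinct and positive, and \eqref{eq:rank} holds because $m=1$. After sorting them, apply Lemma~\ref{lem:core} with $\chi=0$ and rate $0$.

For $m=1$, every mode of nonzero weight is a cut, and the maximum in \eqref{eq:gamma} for these data is attained at the leading mode. It is the sum of all the shifted real parts, with the largest omitted if its mode is real. This equals $\gamma_1$ of the original plant. We obtain $h$-admissible instants and boundedly many $v_k=O(e^{\gamma_1h})$ with
\[
\sum_ke^{-(\lambda_j+\alpha)t_k}g_jv_k=\xi_j,\qquad\sum_ke^{-\alpha t_k}v_k=0.
\]
Put $u_k:=\sum_{l\le k}e^{-\alpha t_l}v_l=-\sum_{l>k}e^{-\alpha t_l}v_l$. Summation by parts gives \eqref{eq:mom}, and the second expression gives $\|u\|_\alpha\le\sum_l|v_l|\le Ce^{\gamma h}$.

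\emph{Case (c) and the remaining plants.} Now $d_j\le m$ for all $j$. It suffices to treat large $h$, since an admissible input remains admissible when $h$ is lowered. Starting from mode $1$, split the modes into consecutive sets $I_0,\ldots,I_\nu$, each as long as possible subject to $d(I_k)\le m$. Let $b_k:=\min I_k$, and put
\[
t_k=kh,\qquad\ell_0=h\min\{\rho_1,0\},\qquad\ell_k=\ell_{k-1}+\rho_{b_k}h,\qquad u_k=e^{\ell_k}z_k,
\]
with $u_k=0$ for $k>\nu$. Divide equation $j\in I_k$ of \eqref{eq:mom} by $(1-e^{-\lambda_jh})e^{\ell_k-\lambda_jkh}$. The modulus of this number is at least $|1-e^{-\lambda_jh}|e^{\ell_0}\ge\frac12$, so the right sides are bounded.

The coefficient of $g_jz_l$ is then one for $l=k$, has modulus at most one for $l<k$, and tends to zero as $h\to\infty$ for $l>k$. The system is thus a vanishing perturbation of a bounded block triangular system whose diagonal blocks are the fixed surjections $G_{I_k}$. It has a solution $z=O(1)$. Hence $\|u\|_\alpha\le Ce^{\tilde\gamma h}$, where, with $\sigma_0:=\alpha+\min\{\rho_1,0\}$ and $\sigma_j:=\alpha+\rho_j$,
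\[
\tilde\gamma:=\sigma_0+\sum_{k=1}^{\nu}\sigma_{b_k},\qquad\text{while}\qquad\gamma_1=\sigma_0+\sum_{l=1}^{n_1}\sigma_{J^1_l}.
\]
In case (c), $\nu=n_1$ and $b_k=km+1=J^1_k$ for $k\ge1$, so $\tilde\gamma=\gamma_1$.

In general, every set $\{b_k,\ldots,b_{k+1}\}$ has weight at least $m+1$. Suppose first that Definition~\ref{def:gamma} lowers $d_1$ by one. The disjoint sets $\{b_{2l-2},\ldots,b_{2l-1}\}$ then show that $J^1_l\le b_{2l-1}$ whenever $2l-1\le\nu$. So $\sigma_{J^1_l}$ bounds both $\sigma_{b_{2l-1}}$ and $\sigma_{b_{2l}}$, as far as these occur.

Otherwise $\rho_1<0$, so $\sigma_0\ge\sigma_j$ for all $j$. The sets $\{b_{2l-1},\ldots,b_{2l}\}$ show that $J^1_l\le b_{2l}$ whenever $2l\le\nu$. So $\sigma_{J^1_l}$ bounds $\sigma_{b_{2l}}$ and $\sigma_{b_{2l+1}}$, while $\sigma_0$ bounds $\sigma_{b_1}$. In both situations, $\tilde\gamma\le2\gamma_1\le2\gamma$.\hfill$\square$

\paragraph{Proof of Theorem~\ref{th:main}:}
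The map $x(0)\mapsto\xi$ in Lemma~\ref{lem:red} is onto, because the critical eigenvalues are simple and nonzero. Lemma~\ref{lem:red}(i) and Lemma~\ref{lem:low}, applied to a mode with $\gamma_a=\gamma$, give the lower bound in \eqref{eq:main} for large $h$. For the other values of $h$, it follows from $c^\star\ge1$ after enlarging $C$.

By scaling, Lemma~\ref{lem:up} and Lemma~\ref{lem:red}(ii) give every unit initial state an $h$-admissible input with $\|x\|_\alpha\le Ce^{\vartheta\gamma h}$ and $e^{\alpha t}x(t)\to0$. This proves the upper bound in \eqref{eq:main}. It also shows that $(\alpha,c,h)$ is strictly feasible for $c>Ce^{\vartheta\gamma h}$, so (ii) follows from Theorem~\ref{th:lp}. Statement (i) and the formula for $h^\star$ follow by taking logarithms in \eqref{eq:main}.\hfill$\square$

\end{document}
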